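\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Weak separation and the size of confidence sets\\ for mixture component means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The means of a Gaussian mixture are hard to estimate when they are close together, even if the mixing proportions are known. For this situation, which is common in principal stratification, Feller, Greif, Ho, Miratrix and Pillai proposed confidence sets that invert moment tests. We ask how small such sets can be. For $k$ components with arbitrary known proportions and a known common variance, we determine up to constants the minimax expected volume of an honest confidence set for any $m$ of the means. The exponent is explicit, does not depend on the proportions, and is attained by test inversion. A single mean can be confined to total length $n^{-1/(2k)}$, and all $k$ means to volume $n^{-\sqrt{k/2}+O(1)}$. For $k\ge4$ these rates are strictly slower than the rate at every fixed parameter value, including the fully degenerate one. For $3\le m<k$, an unknown variance changes the exponent exactly as one more component would. Finally, in a randomized experiment whose treatment arm reveals the strata, the known-variance rates hold for principal causal effects even when the common error distribution is unknown.
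\end{abstract}

\section{Introduction}

In principal stratification (Frangakis and Rubin, 2002), one arm of an experiment often reveals the sizes of the latent strata, while the other arm yields only a mixture of their outcomes. Inference on causal effects then reduces to inference on $\mu=(\mu_1,\dots,\mu_k)$ in a model such as
\begin{equation}\label{eq:model}
Y_1,\dots,Y_n\ \stackrel{\text{iid}}{\sim}\ \sum_{l=1}^k\pi_l\,N(\mu_l,\sigma^2),
\end{equation}
where $k\ge2$ and the proportions $\pi_l>0$ are known.

Feller et al.\ (2019) studied this model for $k=2$. They showed that the worst-case error of the maximum likelihood estimator is about $n^{-1/6}$ for unequal proportions, and that it is about $n^{-1/8}$ for equal proportions and unknown variance. They also documented that the estimator often merges the two means or puts them in the wrong order. As a remedy, their supplement constructs confidence sets for the means by inverting tests based on low-order cumulants. It checks the coverage of these sets and observes that they can be disconnected.

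This leaves a basic question: how small can a valid confidence set be? Estimation rates do not answer it. They describe the diameter of the set of plausible parameters, and a set that is thin, curved or disconnected can have a large diameter and still exclude almost everything. We therefore measure size by Lebesgue volume.

\subsection{Main contributions}

For $1\le m\le k$, define
\begin{equation}\label{eq:lambda}
\lambda(k,m)=\min_{u\in\{1,\dots,m\}}\ \frac{m+u(u-1)/2}{k-m+u}.
\end{equation}
Our main result is that, when the variance is known, the minimax volume of a confidence set for $m$ of the means is of exact order $n^{-\lambda(k,m)/2}$. No separation is assumed and there is no logarithmic gap. The result holds for every vector of proportions, including those for which the labels are not identifiable.

We then let the variance be unknown. For $3\le m<k$, the exponent becomes $\lambda(k+1,m)$, again for all proportions. For the joint set of all $k$ means, we follow the phase transition that Feller et al.\ found at $\pi_1=1/2$ as $k$ grows. It changes the exponent for $k=2$ and $k=3$, changes only a power of $\log n$ for $k=4$, and has no effect on the exponent for $k\ge5$.

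The main work is in the upper bounds. These must cover every arrangement of the means, including clusters nested inside clusters at unrelated scales. We handle all arrangements with one inequality (Lemma~\ref{lem:key}), which limits how far the means can move while their moments stay nearly fixed.

\paragraph{Paper plan.}
Section~\ref{sec:rates} states the minimax rates. Section~\ref{sec:shape} describes the optimal set and its behavior at a fixed parameter. Section~\ref{sec:ps} treats principal stratification, and Section~\ref{sec:disc} lists what remains open. All proofs are in the appendix.

\paragraph{Notation.}
For $I\subset\{1,\dots,k\}$ with $|I|=m$, we write $x_I=(x_l)_{l\in I}$ and $K_I=\{x_I:x\in K\}$. Lebesgue measure is $\vol$, the Euclidean norm is $|\cdot|$, and $Z$ is a standard normal variable. For $x\in\R^k$, let $p_j(x)=\sum_l\pi_lx_l^j$ and $\kappa_j(x)$ be the $j$th moment and cumulant of $\sum_l\pi_l\delta_{x_l}$. Put $p=(p_1,\dots,p_k)$ and $\kappa=(\kappa_1,\dots,\kappa_k)$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k$, $\pi$ and the confidence level.

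\subsection{Related literature and previous work}

Existing rates for finite mixtures mostly concern point estimation. Following Chen (1995), Heinrich and Kahn (2018) and Wu and Yang (2020) obtained the Wasserstein rate $n^{-1/(4k-2)}$ for unknown proportions. Manole and Ho (2020) extended the analysis of Feller et al.\ to unequal variances, and Nguyen et al.\ (2026a,b) gave rates that depend on the separation. The closest statistical result is the rate $n^{-1/(2k)}$ of Hundrieser et al.\ (2025) for equal proportions, which corresponds to the case $m=1$, $\pi_l\equiv1/k$ of Theorem~\ref{thm:known}. Balls with these worst-case radii have $k$-dimensional volume $n^{-k/(4k-2)}$ and $n^{-1/2}$, respectively. Both are much larger than the optimum found here.

Akinshin, Goldman and Yomdin (2017) described the set of discrete measures that are compatible with noisy moments as a curved box with very unequal sides. Our lower bounds use the same picture. Their analysis has free weights, one regularly spaced cluster, and noise small enough to resolve the cluster. Here the least favorable cluster is in general only partly resolved, and the upper bound must allow arbitrary collisions.

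Volumes of Kullback--Leibler neighborhoods of a \emph{fixed} distribution define the learning coefficients of Watanabe (2009). An expression of the same form as $\lambda(k,k)/2$ appears in Aoyagi's (2010) calculation for Vandermonde-type singularities, where the weights are free parameters. In our model, for $k\ge4$, that exponent occurs at no fixed parameter and arises only as a worst case. Similar exponents govern the average Fourier decay of curves (Brandolini et al., 2007). We use neither result, and we know of no earlier determination of minimax confidence volumes for model~\eqref{eq:model}.

\section{Asymptotic size of confidence sets}\label{sec:rates}

Let $\mu\in\Theta=[-1,1]^k$, and fix $\alpha\in(0,1)$ and a set $I$ of $m$ components. A random set $\mathcal C\subset\R^m$ with measurable graph is \emph{honest} if it contains $\mu_I$ with probability at least $1-\alpha$ at every parameter value.

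\subsection{Known variance setting}

Take $\sigma=1$ and define
\[
\mathcal V_n(I)=\inf_{\mathcal C\text{ honest}}\ \sup_{\mu\in\Theta}\ \E_\mu\vol(\mathcal C).
\]
Let $\widehat a_j$ be the $j$th cumulant of the empirical distribution, less one when $j=2$. Put
\[
S(a,\eps)=\{x\in\Theta:\ |\kappa_j(x)-a_j|\le\eps\text{ for }1\le j\le k\},
\qquad \widehat S=S(\widehat a,An^{-1/2}).
\]
Sample moments obey Chebyshev's inequality uniformly over $\Theta$, and cumulants are locally Lipschitz functions of moments. Hence $\widehat S_I$ is honest for all $n$ once $A=A(k,\alpha)$ is large enough. This is a $k$-component version of the test inversion of Feller et al.

\begin{theorem}\label{thm:known}
For every $k\ge2$, every $\pi$, and every $I$ with $|I|=m\ge1$,
\[
\mathcal V_n(I)\asymp n^{-\lambda(k,m)/2}.
\]
The projections $\widehat S_I$ of the single set $\widehat S$ attain this rate for all $I$.
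\end{theorem}

The proof is in Appendix~\ref{app:known}. Table~\ref{tab:exp} lists the first exponents.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
 & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$ & $m=6$\\\hline
$k=2$ & $1/4$ & $3/4$\\
$k=3$ & $1/6$ & $1/2$ & $1$\\
$k=4$ & $1/8$ & $1/3$ & $2/3$ & $7/6$\\
$k=5$ & $1/10$ & $1/4$ & $1/2$ & $5/6$ & $4/3$\\
$k=6$ & $1/12$ & $1/5$ & $3/8$ & $5/8$ & $1$ & $3/2$
\end{tabular}
\caption{The exponent $\lambda(k,m)/2$. A regular model would give $m/2$.}\label{tab:exp}
\end{table}

Informally, the formula arises as follows. Let $\eps=n^{-1/2}$ and space the means evenly at scale $s$. Then $S$ resembles a box with sides $\min\{s,\eps/s^{j-1}\}$, $j=1,\dots,k$, and its projection has volume comparable to the product of the $m$ longest sides. This product is largest at $s=\eps^{1/q}$, where $q=k-m+u$ and $u$ attains the minimum in \eqref{eq:lambda}. The theorem says that no other arrangement is worse.

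For one mean, $\lambda(k,1)=1/k$. For all the means,
\[
\lambda(k,k)=\min_{1\le q\le k}\Big(\frac kq+\frac{q-1}2\Big)=\sqrt{2k}+O(1).
\]
The hardest mixtures for joint inference are therefore those in which about $\sqrt{2k}$ moments are informative.

\subsection{Unknown equal variances setting}

Now let $\sigma^2\in[1/2,2]$ be unknown. Define $\mathcal V_n^*(I)$ as before, with honesty and the supremum taken over $(\mu,\sigma)$. Only the second cumulant of the data involves $\sigma$, so we use
\[
S^*(a,\eps)=\{x\in\Theta:\ |\kappa_j(x)-a_j|\le\eps\text{ for }1\le j\le\max(k,4),\ j\ne2\}.
\]
The projections of $\widehat S^*=S^*(\widehat a,An^{-1/2})$ are again honest for large $A$. Call $\pi$ \emph{balanced} if some $\lfloor k/2\rfloor$ of its entries sum to $1/2$.

\begin{theorem}\label{thm:unknown}
The following bounds hold, and $\widehat S^*_I$ attains the upper bounds.
\begin{itemize}
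\item[(a)] (Three or more means) If $3\le m\le k-1$, then for every $\pi$ and $n\ge2$,
\[
n^{-\lambda(k+1,m)/2}\lesssim\mathcal V_n^*(I)\lesssim n^{-\lambda(k+1,m)/2}(\log n)^{k+2}.
\]
\item[(b)] (All means, many components) If $m=k\ge5$, then for every $\pi$,
\[
\mathcal V_n^*(I)\asymp n^{-\{1+\lambda(k+1,k-1)\}/2},
\]
except that the upper bound has an extra factor $\log n$ when $k+2$ is a triangular number.
\item[(c)] (All means, few components) If $m=k\le4$, the exact order of $\mathcal V_n^*(I)$ is
\[
\begin{array}{l|ccc}
 & k=2 & k=3 & k=4\\\hline
\pi\text{ not balanced} & n^{-2/3} & n^{-5/6} & n^{-1}\log n\\
\pi\text{ balanced} & n^{-5/8} & n^{-13/16} & n^{-1}(\log n)^2
\end{array}
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. The condition $m\ge3$ in part (a) cannot be dropped. For balanced $\pi$, the proof of part (c) gives the lower bounds $n^{-1/8}$ at $(k,m)=(2,1)$ and $n^{-5/16}$ at $(k,m)=(3,2)$. The formula in part (a) would give $n^{-1/6}$ and $n^{-1/3}$.

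\section{Properties of the optimal set}\label{sec:shape}

We return to known variance. For $k=2$ and $\alpha<1/2$, an honest \emph{interval} for one mean has worst-case expected length at least of order $n^{-1/6}$. The reason is the sign problem of Feller et al.: at that scale, centered means $x$ and $-x$ cannot be told apart (Lemma~\ref{lem:chi} with $q=3$). Theorem~\ref{thm:known} gives a \emph{set} of length $n^{-1/4}$. This gain does not require a complicated set.

\begin{proposition}\label{prop:pieces}
If one permutation sorts both $x,y\in\Theta$, then $|x-y|^k\lesssim|\kappa(x)-\kappa(y)|$. Consequently $\widehat S$ is covered by $k!$ balls of radius $O(n^{-1/(2k)})$.
\end{proposition}

This is a quantitative form of the injectivity of $p$ on ordered configurations (Arnold, 1986; Kostov, 1989). It shows that a rate-optimal set for one mean can be reported as one interval for each ordering that the data do not reject.

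Feller et al.\ observed that a small separation can be worse than none. For confidence volumes this effect is strong.

\begin{proposition}\label{prop:fixed}
For each fixed $\mu\in\Theta$, with constants depending on $\mu$, the expected volume $\E_\mu\vol(\widehat S_I)$ is $O(n^{-m/4})$ if $m<k$ and $O(n^{-(k+1)/4})$ if $m=k$.
\end{proposition}

For $k\ge4$ we have $\lambda(k,m)<m/2$ for all $m<k$, and $\lambda(k,k)<(k+1)/2$. Thus no fixed parameter, however degenerate, produces the minimax rate. For the joint set, the exponent is at least $(k+1)/4$ at every fixed parameter but only about $\sqrt{k/2}$ in the worst case.

\section{Application to principal stratification}\label{sec:ps}

Consider an experiment with $n$ independent units in each arm. Each unit belongs to a stratum $U\in\{1,\dots,k\}$, such as the level at which it would take part in a program. The stratum is observed under treatment and hidden under control. One-sided noncompliance is the case $k=2$. Suppose that
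\[
Y(z)=\mu_{Uz}+e(z),\qquad z=0,1,
\]
where $|\mu_{lz}|\le1$, each $e(z)$ is independent of $U$, and $e(0)$ and $e(1)$ have the same law. This law is unknown, with mean zero and $2k$th moment at most $M$, where $M\ge\E Z^{2k}$. The stratum proportions are unknown and at least $\pi_{\min}\in(0,1/k]$. The principal causal effects are $\tau_l=\mu_{l1}-\mu_{l0}$. We impose no exclusion restriction.

\begin{corollary}\label{cor:ps}
In this model, the minimax expected volume of an honest confidence set for any $m$ of the effects is of order $n^{-\lambda(k,m)/2}$, with constants depending on $k,\alpha,M$ and $\pi_{\min}$.
\end{corollary}

So, once the errors are assumed to have a common shape, assuming that this shape is normal does not improve the rate. Neither does knowing the proportions or the variance in advance.

\section{Discussion}\label{sec:disc}

Test inversion was proposed for weakly separated mixtures because it has reliable coverage. Our results show that it also has the smallest possible order of worst-case volume. They suggest reporting the set itself, since replacing it by an interval, or by a product of one-dimensional sets, can cost a power of $n$.

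Two points remain open when the variance is unknown. We have not determined which logarithmic factors in Theorem~\ref{thm:unknown}(a) and (b) are necessary. We also have no general formula for $m\le2$, where the answer can depend on $\pi$. Multivariate outcomes and unequal variances would require new arguments.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Akinshin, A., Goldman, G., and Yomdin, Y. (2017). Geometry of error amplification in solving Prony system with near-colliding nodes. arXiv:1701.04058.
\item Aoyagi, M. (2010). A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities. \emph{Comm. Statist. Theory Methods}, 39.
\item Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. \emph{Funct. Anal. Appl.}, 20.
\item Brandolini, L., Gigante, G., Greenleaf, A., Iosevich, A., Seeger, A., and Travaglini, G. (2007). Average decay estimates for Fourier transforms of measures supported on curves. \emph{J. Geom. Anal.}, 17.
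\item Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.}, 23.
\item Feller, A., Greif, E., Ho, N., Miratrix, L., and Pillai, N. (2019). Weak separation in mixture models and implications for principal stratification. arXiv:1602.06595.
\item Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. \emph{Biometrics}, 58.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46.
\item Hundrieser, S., Manole, T., Litskevich, D., and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.
\item Kostov, V. P. (1989). On the geometric properties of Vandermonde's mapping and on the problem of moments. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 112.
\item Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17.
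\item Manole, T. and Ho, N. (2020). Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704.
\item Nguyen, H., Le, D., Rinaldo, A., and Ho, N. (2026a). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.
\item Nguyen, H., Le, D., Rinaldo, A., and Ho, N. (2026b). Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56.
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48.
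\item Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Springer.
\end{list}
\end{small}

\appendix
\section{Proofs}

Moments and cumulants up to a given order are polynomial functions of each other. Hence, for $x,y\in\Theta$ and $v\in\R^k$,
\[
|\kappa(x)-\kappa(y)|\asymp|p(x)-p(y)|,\qquad |D\kappa(x)v|\asymp|Dp(x)v|.
\]
Let $\mathcal H_j$ be the set of monic polynomials of degree $j$ with all roots in $[-1,1]$. Their coefficients are bounded, so
\begin{equation}\label{eq:test}
\Big|\sum_l\pi_lv_lg(x_l)\Big|\lesssim|Dp(x)v|\qquad\text{for }g\in\mathcal H_j,\ 0\le j\le k-1.
\end{equation}
We describe how clustered $x$ is by
\[
R(x)=\max_lx_l-\min_lx_l,\qquad T_j(x)=\min_{h\in\mathcal H_j}\ \max_l|h(x_l)|.
\]
Each $T_j$ is continuous and semialgebraic. Moreover $T_1=R/2$, $T_2\le R^2$ and $\kappa_2\asymp R^2$.

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

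\subsubsection{Proof for upper bounds}

We prove the deterministic bound
\begin{equation}\label{eq:det}
\vol\big(S(a,\eps)_I\big)\lesssim\eps^{\lambda(k,m)}\qquad\text{for all }a\in\R^k,\ \eps>0,
\end{equation}
with a constant that depends only on $k$ and a lower bound for $\min_l\pi_l$.

We need four lemmas. The first, in the style of Yomdin and Comte (2004), turns derivative bounds into volume bounds. It relies on three standard facts (van den Dries, 1998, Chapters 3, 6 and 7):
\begin{itemize}\itemsep=0pt
\item a coordinate projection of a semialgebraic set has a semialgebraic section over its image;
\item a semialgebraic map on a subset of $\R^m$ is $C^1$ on an open subset of full measure;
\item the members of a semialgebraic family have a bounded number of connected components.
\end{itemize}

\begin{lemma}\label{lem:proj}
Let $K\subset\R^k$ and the polynomial map $\Phi:\R^k\to\R^N$, $N\ge k$, range over a fixed semialgebraic family. Suppose that each coordinate of $\Phi$ varies by at most $C$ on $K$. Suppose also that at every point of $K$ the singular values $\gamma_1\ge\dots\ge\gamma_k$ of $D\Phi$ satisfy $\gamma_{k-m+1}\cdots\gamma_k\ge1/J$. Then $\vol(K_I)\le C'J$, where $C'$ depends only on $C$ and the family.
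\end{lemma}

\begin{proof}
Choose a section $\xi:K_I\to K$, semialgebraic jointly in its argument and the parameters of the family. Let $\Omega\subset K_I$ be an open set of full measure on which $\xi$ is $C^1$. The matrix $D\xi$ contains an $m\times m$ identity block, so it does not shrink $m$-dimensional volume. The matrix $D\Phi$ multiplies $m$-dimensional volume by at least $1/J$. By the Cauchy--Binet formula,
\[
\vol(K_I)\le J\sum_{|L|=m}\int_\Omega|\det D(\Phi_L\circ\xi)|.
\]
By the area formula, each integral equals the integral over $y$ of the number of regular preimages of $y$ under $\Phi_L\circ\xi$. Regular preimages are isolated points of a fiber, and the fibers form a semialgebraic family. Their number is therefore bounded. Finally, $y$ ranges over a set of volume at most $C^m$.
\end{proof}

\begin{lemma}\label{lem:sing}
For $x\in\Theta$ and $1\le j\le k$, the $j$th largest singular value of $Dp(x)$ is $\gtrsim T_{j-1}(x)$.
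\end{lemma}

\begin{proof}
Assume $T_{j-1}>0$, and order the points greedily (Leja ordering). That is, start from $h_0=1$, let $z_b\in\{x_1,\dots,x_k\}$ maximize $|h_b|$, and put $M_b=|h_b(z_b)|$ and $h_{b+1}(z)=(z-z_b)h_b(z)$. Since $M_{b+1}\le2M_b$, we have $M_b\gtrsim M_{j-1}\ge T_{j-1}$ for $b<j$. In particular $z_0,\dots,z_{j-1}$ are distinct.

The matrix $(h_b(z_c)/M_b)_{0\le b,c<j}$ is triangular, with entries in $[-1,1]$ and diagonal entries $\pm1$. Its inverse is therefore bounded. By \eqref{eq:test}, $|Dp(x)v|\gtrsim T_{j-1}|v|$ for all $v$ supported on the $j$ selected coordinates. The min--max principle gives the claim.
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{lem:key}
Let $x\in\Theta$ with $x_1\le\dots\le x_k$, and let $0<\eps\le1$ and $\rho>0$. Suppose that
\[
|Dp(x)v|\le\eps,\qquad |v_{l+1}-v_l|\le x_{l+1}-x_l+\rho\quad(l<k),\qquad W:=\max_l|v_l|\ge4k\rho.
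\]
Then $T_i(x)\,W^{j-i}\lesssim\eps+T_j(x)$ for all $1\le i<j\le k$.
\end{lemma}

\begin{proof}
Changing the sign of $v$ if necessary, let $v_c=W$. Then $|v_l-W|\le|x_l-x_c|+W/4$ for all $l$. Together with $|\sum_l\pi_lv_l|\le1$, this gives $W\le4$.

Let $h\in\mathcal H_j$ attain $T_j$, and list its roots $t_1,\dots,t_j$ in order of decreasing distance from $x_c$. The points $x_l$ and the roots have at most $2k$ distances from $x_c$. So for some $r\in\{W,W/10,\dots,W/10^{2k}\}$, none of these distances lies in $(r/10,r)$. Call a point or root \emph{near} if its distance from $x_c$ is at most $r/10$, and \emph{far} otherwise. Every near point has $v_l\ge W/2$. Put
\[
d_b=\max\{|x_c-t_b|,r\},\qquad \Pi=d_1\cdots d_j.
\]

\emph{Step 1: $\Pi\lesssim\eps+T_j$.}
Let $e$ be the number of near roots, and let $g$ be the product of $z-t_b$ over the far roots. Then $\Pi=|g(x_c)|r^e$. If $e=0$, then $\Pi=|h(x_c)|\le T_j$.

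If $e\ge1$, then $\deg g\le k-1$. At near points $g(x_l)/g(x_c)\ge(9/10)^k$, so their terms in \eqref{eq:test} all have the same sign. At far points $|g(x_l)|\le T_j(9r/10)^{-e}$. Hence \eqref{eq:test} gives
\[
W|g(x_c)|\lesssim\eps+WT_jr^{-e}.
\]
Multiply by $r^e/W$, which is bounded because $r\le W\le4$ and $e\ge1$.

\emph{Step 2: $T_ir^{j-i}\lesssim\Pi+T_j$.}
The polynomial $f(z)=(z-x_c)\prod_{b<i}(z-t_b)$ lies in $\mathcal H_i$, so $|f(x_l)|\ge T_i$ for some $l$. If $|x_l-x_c|\le2d_i$, then $T_i\le3^id_1\cdots d_i$, and so $T_ir^{j-i}\le3^i\Pi$. Otherwise $|x_l-t_b|\ge|x_l-x_c|/2\ge r$ for every $b\ge i$. In that case
\[
T_j\ge|h(x_l)|\ge\tfrac12|f(x_l)|\,r^{j-i}\ge\tfrac12T_ir^{j-i}.
\]
Since $r\asymp W$, the two steps prove the lemma.
\end{proof}

\begin{lemma}\label{lem:opt}
For $1\le m\le k-1$, $1\le b\le k$ and $0<\delta<1$, let
\[
F_b(s,\delta)=s^m\prod_{j=b}^k\min\{1,\delta/s^j\},\qquad s>0.
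\]
Then $F_{k-m+1}(s,\delta)\le\delta^{\lambda(k,m)}$. If $m\ge2$, then also $F_{k-m+2}(s,\delta)\le\delta^{\lambda(k+1,m)}$.
\end{lemma}

\begin{proof}
As a function of $\log s$, $\log F_b$ is concave and piecewise linear. Its first slope is $m>0$, and its last slope is at most $m-k<0$. The maximum is therefore at a breakpoint $s=\delta^{1/q}$ with $b\le q\le k$. Writing $u=q-b+1$, the value there is $\delta^{\{m+u(u-1)/2\}/q}$. Compare with \eqref{eq:lambda}.
\end{proof}

We now prove \eqref{eq:det}.

\paragraph{Step 1 -- Reductions.}
We may assume $\eps\le1/16$. Given $k-1$ coordinates, the constraint on $\kappa_1$ confines the remaining one to an interval of length $O(\eps)$. Shifting $u$ by one in \eqref{eq:lambda} shows that $\lambda(k,k)=1+\lambda(k,k-1)$, because the term $u=1$ is not minimal when $m=k$. So it suffices to treat $m\le k-1$.

The points of $S$ with $R(x)<\sqrt\eps$ lie in a cube of side $O(\sqrt\eps)$. They contribute $O(\eps^{m/2})$, which is enough since $\lambda(k,m)\le m/(k-m+1)\le m/2$. For the other points we treat each of the $k!$ orderings separately. After relabeling, we may thus assume $x_1\le\dots\le x_k$ and $R(x)\ge\sqrt\eps$.

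\paragraph{Step 2 -- Dyadic pieces.}
Call a number dyadic if it is an integer power of two. Let $\rho=\rho(x)$ be the smallest dyadic number such that
\begin{equation}\label{eq:rho}
\eps+T_j\le T_i\,\rho^{j-i}\qquad\text{for some }1\le i<j\le k.
\end{equation}
The pair $(i,j)=(1,2)$ shows that $\rho\le8R$. Since the $T_i$ are bounded, $\rho\gtrsim\eps$. By minimality,
\begin{equation}\label{eq:rhomin}
\eps+T_j\gtrsim T_i\,\rho^{j-i}\qquad\text{for all }1\le i\le j\le k.
\end{equation}

Divide the points into pieces according to $\rho$ and the dyadic numbers $R_0,G_1,\dots,G_{k-1}$ defined by
\[
R_0/2<R(x)\le R_0,\qquad G_l\le x_{l+1}-x_l+\rho<2G_l.
\]
Write $t=\rho/R_0\le8$. For given $(R_0,\rho)$ there are $O(\log^{k-1}(16/t))$ pieces. The condition $\rho(x)=\rho$ says that \eqref{eq:rho} holds at $\rho$ and fails at $\rho/2$. All pieces therefore belong to one semialgebraic family, with parameters $(\pi,a,\eps,\rho,R_0,G)$.

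\paragraph{Step 3 -- Singular values.}
On a given piece, consider
\[
\Phi(x)=\Big(\frac{\kappa_1(x)}\eps,\dots,\frac{\kappa_k(x)}\eps,\ \frac{x_2-x_1}{G_1},\dots,\frac{x_k-x_{k-1}}{G_{k-1}}\Big).
\]
Each coordinate varies by at most $2$ on the piece. If $|D\Phi(x)v|$ is at most a small constant, then $v$ satisfies the first two hypotheses of Lemma~\ref{lem:key}. Either $W<4k\rho$, or that lemma and \eqref{eq:rho} give $W\lesssim\rho$. Hence every singular value of $D\Phi(x)$ satisfies $\gamma_j\gtrsim1/\rho\gtrsim1$.

Lemma~\ref{lem:sing} also gives $\gamma_j\gtrsim T_{j-1}/\eps$, so $\gamma_j\gtrsim(\eps+T_{j-1})/\eps$. Combining these bounds with \eqref{eq:rhomin} yields
\begin{equation}\label{eq:width}
\frac1{\gamma_j}\lesssim\min\Big\{\rho,\ \frac{\eps}{T_i\,\rho^{j-1-i}}\Big\}\qquad\text{for all }1\le i<j\le k.
\end{equation}

\paragraph{Step 4 -- Summation.}
Use \eqref{eq:width} with $i=1$, where $T_1\asymp\rho/t$, for $j=k-m+1,\dots,k$. By Lemmas~\ref{lem:proj} and~\ref{lem:opt}, the projection of a piece has volume
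\[
\lesssim F_{k-m+1}(\rho,t\eps)\le(t\eps)^{\lambda(k,m)}.
\]
For any two points $x,y$ under consideration, the constraint on $\kappa_2$ gives $R(x)^2\lesssim R(y)^2+\eps\lesssim R(y)^2$. So only $O(1)$ values of $R_0$ occur. The sum of $t^{\lambda(k,m)}\log^{k-1}(16/t)$ over dyadic $t\le8$ is finite, and \eqref{eq:det} follows. \qed

\subsubsection{Proof for lower bounds}\label{app:lower}

We treat known and unknown variance together. We first bound the distance between two mixtures by the usual moment expansion (see Wu and Yang, 2020).

\begin{lemma}\label{lem:chi}
Fix $q\ge2$ and let $s\le1/6$. Let $P$ and $P_0$ be mixtures of the form \eqref{eq:model}, each with component means in $[-s,s]$ and $\sigma^2\in[1,1+s^2]$. Suppose that $P_0$ has mean zero, and that the cumulants of $P$ and $P_0$ of order less than $q$ differ by at most $\eps$. Then $\chi^2(P\|P_0)\lesssim\eps^2+s^{2q}$.
\end{lemma}

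\begin{proof}
Write $P$ and $P_0$ as the laws of $X+Z$ and $X_0+Z$, with independent summands and densities $f$ and $f_0$. Let $\phi$ be the standard normal density. We have
\[
\E|X|^j\le s^j\,\E(1+|Z|)^j\le(3s)^j\sqrt{j!},
\]
and the same bound holds for $X_0$. Jensen's inequality gives $f_0(y)/\phi(y)=\E e^{yX_0-X_0^2/2}\ge1/2$. Expanding the identity $\int\phi(y-x)\phi(y-x')/\phi(y)\,dy=e^{xx'}$ in powers of $xx'$, we obtain
\[
\chi^2(P\|P_0)\le2\int\frac{(f-f_0)^2}{\phi}=2\sum_{j\ge1}\frac{(\E X^j-\E X_0^j)^2}{j!}.
\]
The terms with $j<q$ are $O(\eps^2)$, and the remaining terms sum to $O(s^{2q})$.
\end{proof}

\paragraph{Step 1 -- From indistinguishable parameters to volume.}
Let $\eps=cn^{-1/2}$ for a small constant $c$. Suppose that every mean vector in a measurable set $B$ belongs to some mixture $P$ in the model with $\chi^2(P\|P_0)\lesssim\eps^2$. For small $c$, the $n$-fold products of $P$ and $P_0$ are within $(1-\alpha)/2$ in total variation. Under $P_0$, an honest set thus contains each point of $B_I$ with probability at least $(1-\alpha)/2$. By Fubini's theorem, as in Pratt (1961),
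\begin{equation}\label{eq:pratt}
\E_{P_0}\vol(\mathcal C)\ge\tfrac{1-\alpha}2\,\vol(B_I).
\end{equation}

\paragraph{Step 2 -- A regular configuration.}
Let $m\le k-1$. For known variance put $k'=k$ and fix $\nu=\nu^0=0$. For unknown variance put $k'=k+1$ and let $\nu$ vary near $\nu^0=1/2$. Define
\[
K_j(z,\nu)=\kappa_j(z)+\nu\,\mathbf 1\{j=2\},\qquad Q(y)=\prod_{l\notin I}(y-z_l).
\]
The expression $\sum_{l=1}^k\pi_lQ'(z_l)$ is a nonzero polynomial in $z$. Indeed, it equals one if $k-m=1$, and otherwise it contains the term $(k-m)\pi_lz_l^{k-m-1}$ for $l\in I$. Choose $z^0$ with distinct coordinates at which it does not vanish. After an affine change, we may assume $z^0\in(-1,1)^k$ and $\kappa_1(z^0)=0$.

We claim that, at $(z^0,\nu^0)$, the Jacobian of $(K_1,\dots,K_{k'-m})$ with respect to the $k'-m$ variables other than $z_I$ is nonsingular. For known variance, this follows from the Vandermonde determinant after passing from cumulants to moments. For unknown variance, the Jacobian does not depend on $\nu$, so we may pass to moments at $\nu=0$. A null vector $(v,\dot\nu)$ then satisfies
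\[
\sum_{l\notin I}\pi_lv_lf'(z_l^0)+\frac{\dot\nu}2\sum_{l=1}^k\pi_lf''(z_l^0)=0\qquad\text{whenever }\deg f\le k-m+1.
\]
Taking $f'=Q$ gives $\dot\nu=0$, and the Vandermonde determinant then gives $v=0$.

It follows that the level set $\mathcal M$ of $(K_1,\dots,K_{k'-m})$ through $(z^0,\nu^0)$ is locally a manifold with coordinates $z_I$. We keep only a small fixed neighborhood of $(z^0,\nu^0)$ in $\mathcal M$.

\paragraph{Step 3 -- Rescaling.}
Let $u$ attain the minimum in $\lambda(k',m)$, and put $q=k'-m+u$ and $s=\eps^{1/q}$. Since $q-1\le k$ and $z^0$ has distinct coordinates, the differentials of $K_1,\dots,K_{q-1}$ are independent. So the functions $K_j$ with $k'-m<j<q$ are part of a coordinate system on $\mathcal M$. The subset of $\mathcal M$ on which
\[
|K_j(z,\nu)-K_j(z^0,\nu^0)|\le s^{q-j}\qquad(k'-m<j<q)
\]
therefore has $z_I$-volume $\gtrsim s^{u(u-1)/2}$.

Map each point $(z,\nu)$ of this subset to the mixture with means $sz$ and variance $1+s^2\nu$. Let $P_0$ be the image of $(z^0,\nu^0)$, and let $B$ be the resulting set of mean vectors. The cumulants of order less than $q$ are within $s^q=\eps$ of those of $P_0$, so Lemma~\ref{lem:chi} gives $\chi^2\lesssim\eps^2$. Moreover
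\[
\vol(B_I)\gtrsim s^{m+u(u-1)/2}=\eps^{\lambda(k',m)}.
\]
Now \eqref{eq:pratt} gives the lower bound for $m\le k-1$.

\paragraph{Step 4 -- All means.}
The set $B$ built for $m=k-1$ lies in the hyperplane $\kappa_1=0$. Translate it by $b(1,\dots,1)$ for all $|b|\le\eps$. This changes only the first cumulant, so Lemma~\ref{lem:chi} still applies, with $2s$ in place of $s$. The union of the translates has volume $\gtrsim\eps^{1+\lambda(k',k-1)}$. This completes the proof of Theorem~\ref{thm:known}, and it also proves the lower bounds in Theorem~\ref{thm:unknown}(a) and (b). \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}\label{app:unknown}

For the upper bounds in parts (a) and (b), we bound $\vol(S^*(a,\eps)_I)$ uniformly in $a$. Steps 1--3 of the upper bound in Appendix~\ref{app:known} apply to $S^*$, except that the coordinate $\kappa_2/\eps$ of $\Phi$ need no longer vary boundedly. In particular we may take $m\le k-1$, and the term $O(\eps^{m/2})$ from Step 1 is again harmless.

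Let $\Phi^*$ be $\Phi$ with the coordinate $\kappa_2/\eps$ removed. By interlacing, the singular values of $D\Phi^*$ satisfy
\begin{equation}\label{eq:interlace}
\gamma^*_{j-1}\ge\gamma_j\qquad(2\le j\le k).
\end{equation}
Only the smallest singular value needs a new bound.

\subsubsection{Proof for the upper bound in part (a)}

We localize the means by integrating a squared polynomial, an idea used by Lindsay (1989) and Wu and Yang (2020) to identify the variance.

\begin{lemma}\label{lem:local}
For $1\le i\le k/2$ and $\eta>0$, the set $\{x\in S^*(a,\eps):\eps+T_i(x)^2\le\eta^{2i}\}$ is covered by $i^k$ cubes of side $O(\eta)$.
\end{lemma}

\begin{proof}
The set is compact, and we may assume it is nonempty. Let $x$ maximize $\kappa_2$ on it, and let $h\in\mathcal H_i$ attain $T_i(x)$. For any $y$ in the set, put $\nu=\kappa_2(x)-\kappa_2(y)\in[0,1]$. The first $k$ cumulants of $\sum_l\pi_l\delta_{x_l}$ and $\sum_l\pi_lN(y_l,\nu)$ differ by at most $2\eps$. Their first $k$ moments therefore differ by $O(\eps)$, and
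\[
\sum_l\pi_l\,\E h(y_l+\sqrt\nu Z)^2\le T_i(x)^2+O(\eps)\lesssim\eta^{2i}.
\]
By equivalence of norms, $f(0)^2\lesssim\E f(Z)^2$ for polynomials $f$ of degree at most $k$. Hence $|h(y_l)|\lesssim\eta^i$, so each $y_l$ lies within $O(\eta)$ of a root of $h$.
\end{proof}

Let $\eta=\eta(x)$ be the smallest dyadic number such that $\eps+T_i^2\le\eta^{2i}$ for some $1\le i\le k/2$. Then $\sqrt\eps\le\eta\le2$, and by minimality
\begin{equation}\label{eq:etamin}
\eps+T_i^2\gtrsim\eta^{2i}\qquad\text{for all }1\le i\le k/2.
\end{equation}
Refine the pieces according to $\eta$ and the cubes of Lemma~\ref{lem:local}. Each of $\rho,\eta,R_0,G_1,\dots,G_{k-1}$ takes $O(\log(1/\eps))$ values, so there are $O(\log^{k+2}(1/\eps))$ pieces. They still belong to one semialgebraic family. On each piece, append the coordinates $x/\eta$ to $\Phi^*$. These vary boundedly, preserve \eqref{eq:interlace}, and make every singular value at least $1/\eta$.

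Put $\bar\rho=\min\{\rho,\eta\}$. For $3\le j\le k$ and $i=\lfloor j/2\rfloor$, the bounds \eqref{eq:width} and \eqref{eq:interlace} give the first inequality in
\[
\frac1{\gamma^*_{j-1}}\lesssim\bar\rho\,\min\Big\{1,\frac\eps{T_i\,\bar\rho^{\,j-i}}\Big\}
\lesssim\bar\rho\,\min\Big\{1,\frac\eps{\eta^i\bar\rho^{\,j-i}}\Big\}.
\]
The second follows from \eqref{eq:etamin}: either $T_i\gtrsim\eta^i$, or $\eps\gtrsim\eta^{2i}\gtrsim\eta^i\bar\rho^{\,j-i}$.

Write $\bar\rho=\theta^2\eta$ and $s=\theta\eta$, where $\theta\le1$. Then $\eta^i\bar\rho^{\,j-i}$ equals $s^j$ for even $j$ and $\theta s^j$ for odd $j$. Also $\eta\bar\rho^{\,m-1}=\theta^{m-2}s^m$. At most $\lfloor m/2\rfloor$ of the integers $k-m+2,\dots,k$ are odd, so
\[
\frac1{\gamma^*_{k-m+1}\cdots\gamma^*_k}\lesssim\theta^{\,m-2-\lfloor m/2\rfloor}\,F_{k-m+2}(s,\eps)\le\eps^{\lambda(k+1,m)}.
\]
The last step uses $m\ge3$ and Lemma~\ref{lem:opt}. Apply Lemma~\ref{lem:proj} and sum over the pieces. \qed

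\subsubsection{Proof for the upper bound in part (b)}

It suffices to take $m=k-1$. Write $\lambda=\lambda(k+1,k-1)$, and use the original pieces and the original map $\Phi^*$. If $|D\Phi^*v|\le1$, then $|\sum_l\pi_lv_l|\le\eps\le R_0$ and $|v_{l+1}-v_l|\le G_l\lesssim R_0$. Thus $1/\gamma_k^*\lesssim R_0=\rho/t$. By \eqref{eq:interlace}, \eqref{eq:width} with $i=1$, and Lemma~\ref{lem:proj}, each piece contributes $O(t^{-1}F_3(\rho,t\eps))$.

The slopes of $\log F_3$ as a function of $\log\rho$ are the integers $k+2-q(q+1)/2$, $2\le q\le k$. If none is zero, then $F_3$ decays geometrically on both sides of its maximum. By Lemma~\ref{lem:opt}, its sum over dyadic $\rho$ is then $O((t\eps)^\lambda)$. A zero slope occurs only when $k+2$ is triangular, and it costs a factor $O(\log(1/(t\eps)))$.

It remains to sum $t^{\lambda-1}$, times a power of $\log(16/t)$, over dyadic $t\le8$. This sum is finite because $\lambda>1$. Indeed, $k-1+u(u-1)/2>u+2$ for all $u\ge1$ when $k\ge5$. \qed

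\subsubsection{Proof of part (c)}

\paragraph{Step 1 -- Reduction to an integral.}
Let $d=k-1\le3$ and $H=\{x:\kappa_1(x)=0\}$. Write $x=b(1,\dots,1)+r\omega$, with $r\ge0$ and $\omega$ on the unit sphere of $H$. Lebesgue measure is a constant multiple of $db\,d(r^d)\,d\omega$. Put $\psi(\omega)=\kappa_3(\omega)$.

Fix $\omega$. On $S^*(a,\eps)$, the variables $b$, $r^3$ and $r^4$ vary by at most $2\eps$, $2\eps/|\psi(\omega)|$ and $2\eps/|\kappa_4(\omega)|$, respectively. Also $r$ is bounded. Since $y^{d/3}$ and $y^{d/4}$ are subadditive,
\begin{equation}\label{eq:up}
\vol S^*(a,\eps)\lesssim\eps\int\min\big\{1,\ (\eps/|\psi|)^{d/3},\ (\eps/|\kappa_4|)^{d/4}\big\}\,d\omega.
\end{equation}

For the lower bound, let $s=\eps^{1/4}$ and $P_0=N(0,1+s^2)$, and take
\[
B=\{x\in H:\ |x|\le s,\ |\kappa_3(x)|\le\eps\}.
\]
Pair each $x\in B$ with the variance $1+s^2-\kappa_2(x)$. Lemma~\ref{lem:chi} applies with $q=4$. Translating $B$ as in Step 4 of Appendix~\ref{app:lower} and using \eqref{eq:pratt}, we get
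\begin{equation}\label{eq:low}
\mathcal V_n^*(I)\gtrsim\eps\int\min\big\{\eps^{d/4},\ (\eps/|\psi|)^{d/3}\big\}\,d\omega.
\end{equation}
Without the translation and the leading factor $\eps$, the same bound holds for $m=k-1$.

\paragraph{Step 2 -- Zeros of $\psi$.}
On $H$ we have $\kappa_3=p_3$. If $\omega$ is both a zero and a critical point of $\psi$, homogeneity shows that it is a critical point of $p_3$ on $H$. By Lagrange multipliers, $\omega_l^2$ does not depend on $l$. Thus $\omega_l=\beta>0$ on some set $L$ and $\omega_l=-\beta$ off $L$, and $\omega\in H$ forces $\sum_{l\in L}\pi_l=1/2$. Conversely, each such $L$ gives a critical zero. At such a point $\kappa_4=-2\beta^4\ne0$.

The nearby rays pass through the points $\omega+v$ with $\sum_{l\in L}\pi_lv_l=\sum_{l\notin L}\pi_lv_l=0$, and
\[
p_3(\omega+v)=3\beta\Big(\sum_{l\in L}\pi_lv_l^2-\sum_{l\notin L}\pi_lv_l^2\Big)+O(|v|^3).
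\]
The critical point is therefore nondegenerate, with signature $(|L|-1,k-|L|-1)$.

\paragraph{Step 3 -- Local contributions.}
Away from the zeros of $\psi$, both integrals have order $\eps^{d/3}$. Near a regular zero, use $\psi$ as a coordinate. For $k=3$ such a neighborhood contributes $O(\eps^{2/3})$. For $k=4$ it contributes at most order $\eps\log(1/\eps)$ to the integral in \eqref{eq:up}, and at least that order to the integral in \eqref{eq:low}. A regular zero exists when $k=4$, because an odd continuous function on the two-sphere has infinitely many zeros, while the critical zeros are finite in number.

Near a critical zero, the two integrands are comparable since $\kappa_4\ne0$. For $k=2$ the sphere consists of two points, and the contribution is of order $\eps^{1/4}$. For $k=3$ and $k=4$, the Morse lemma gives the following contributions:
\begin{align*}
k=3:&\quad\int_{|y|<1}\min\{\eps^{1/2},(\eps/y^2)^{2/3}\}\,dy\asymp\eps^{5/8},\\
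k=4,\ |L|\in\{1,3\}:&\quad\int_{|y|<1}\min\{\eps^{3/4},\eps/(y_1^2+y_2^2)\}\,dy\asymp\eps\log(1/\eps),\\
k=4,\ |L|=2:&\quad\int_{|y|<1}\min\{\eps^{3/4},\eps/|y_1y_2|\}\,dy\asymp\eps\log^2(1/\eps).
\end{align*}
Finitely many neighborhoods cover the sphere. Multiplying by $\eps\asymp n^{-1/2}$ gives the table in part (c). \qed

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Proposition~\ref{prop:pieces}]
Relabel so that $x$ and $y$ are nondecreasing, and put
\[
\Delta(z)=\sum_l\pi_l\big(\mathbf 1\{z\ge x_l\}-\mathbf 1\{z\ge y_l\}\big).
\]
The $l$th term has constant sign and is supported on the interval between $x_l$ and $y_l$. Terms of opposite sign have disjoint intervals, which occur in the order of their indices. So $\Delta$ changes sign at most $k-1$ times, and $|\Delta|\ge\pi_l$ on the $l$th interval.

Choose $g\in\mathcal H_e$, with $e\le k-1$, such that $g\Delta$ has constant sign. Since $\int f'\Delta=\sum_l\pi_l\{f(y_l)-f(x_l)\}$ for every polynomial $f$, we have, for each $l$,
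\[
|p(x)-p(y)|\gtrsim\int|g\Delta|\ge\pi_l\Big|\int_{x_l}^{y_l}|g|\Big|\gtrsim|x_l-y_l|^{e+1}\gtrsim|x_l-y_l|^k.
\]
The third inequality holds by rescaling, because monic polynomials of degree $e$ have $L^1[0,1]$ norm bounded below. The covering statement follows by taking one ball for each ordering.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
By Proposition~\ref{prop:pieces}, the set $\{y\in\Theta:\kappa(y)=\kappa(\mu)\}$ has at most $k!$ points. Fix one of them and let $x=y+v$ with $v\to0$. For each distinct coordinate value $b$ of $y$, put
\[
A_b=\sum_{l:\,y_l=b}\pi_lv_l,\qquad B_b=\sum_{l:\,y_l=b}\pi_lv_l^2,\qquad
\Lambda=\sum_b|A_b|+\sum_{b\text{ repeated}}B_b.
\]
Then $|v|^2\lesssim\Lambda$, and $B_b=o(\Lambda)$ when $b$ is not repeated.

Require $f'(b)=\operatorname{sign}A_b$ for all $b$, and $f''(b)=2$ for repeated $b$. These are at most $k$ Hermite interpolation conditions on $f'$. They can therefore be met by one of finitely many fixed polynomials $f$ of degree at most $k$. Taylor's formula gives $\sum_l\pi_l\{f(x_l)-f(y_l)\}=\Lambda+o(\Lambda)$. Hence $|x-y|^2\lesssim|\kappa(x)-\kappa(y)|$ near $y$.

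By compactness, for every $\eps>0$ the set $S(\kappa(\mu),\eps)$ lies in $k!$ balls of radius $O(\sqrt\eps)$. Its projection has volume $O(\eps^{m/2})$. For $m=k$, the constraint on $\kappa_1$ improves this to $O(\eps^{(k+1)/2})$. Finally, $\widehat S\subset S(\kappa(\mu),\eps)$ for $\eps=An^{-1/2}+\max_{j\le k}|\widehat a_j-\kappa_j(\mu)|$, and every moment of $\sqrt n\,\eps$ is bounded in $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ps}]
For the lower bound, fix $\pi$, take standard normal errors, and set $\mu_{l1}=0$ for all $l$. The treatment arm then has a fixed distribution, and the argument of Appendix~\ref{app:lower} applies unchanged.

For the upper bound, we may report $[-2,2]^m$ when $n$ is below a constant. Otherwise, let $\widehat\pi$ and $\widehat\mu_{\cdot1}$ be the stratum frequencies and means in the treatment arm, projected onto their parameter ranges. Let $\widehat a_1$ be the control mean. For $j\ge2$, let $\widehat a_j$ be the $j$th sample cumulant of the controls minus that of the treated units in stratum one.

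Cumulants add under convolution, so $\widehat a$ estimates $\kappa(\mu_{\cdot0})$. By Chebyshev's inequality, with probability at least $1-\alpha$ every stratum has at least $n\pi_{\min}/2$ treated units and all these estimates have error $O(n^{-1/2})$. The cumulants $\kappa_j$ are Lipschitz in the proportions and the means. On that event, therefore, $\widehat\mu_{\cdot1}-\tau$ belongs to the set $S(\widehat a,A'n^{-1/2})$ formed with proportions $\widehat\pi$ and the cube $[-3,3]^k$, for a suitable constant $A'$.

The set of $\tau$ satisfying this condition is honest, and it is a reflected translate of $S(\widehat a,A'n^{-1/2})$. The bound \eqref{eq:det} extends to the larger cube by rescaling, and its constant is uniform over proportions bounded below by $\pi_{\min}$. This gives the stated volume.
\end{proof}

\end{document}
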